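\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\title{Limit laws and domains of attraction for Gaussian functionals of even Hermite rank on growing spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper classifies the weak limits of integrals, over growing spheres in $\R^{d+1}$, $d\ge2$, of a function of even Hermite rank $m$ of a homogeneous and isotropic Gaussian field whose continuous covariance $C$ tends to zero. For $m=2$ nothing else is assumed. For $m\ge4$ we assume that, near the origin, there is a spectral density which is nonincreasing after division by a power. Under any centering and scaling, a nondegenerate limit is, up to an affine map, either Gaussian or a spherical Hermite law of index $\alpha\in[0,d/m)$ (a Rosenblatt--type law if $m=2$). The first case occurs if and only if $\int_0^R C(r)^m r^{d-1}dr$ varies slowly. The second occurs if and only if $C$ varies regularly with index $-\alpha$. Only convergence of one--dimensional distributions is assumed. For $m\ge4$ the proof rests on a thermodynamic limit for the Laplace transform of the functional.
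\end{abstract}

\section{Introduction}

Noncentral limit theorems (NCLTs) for Gaussian subordinated processes and fields go back to \cite{Ros,Taq75,DM,Taq79}. They start from a regularly varying covariance and lead to the Rosenblatt and Hermite distributions. Central limit theorems (CLTs) hold under summability or slow variation conditions \cite{BM}, or under spectral conditions \cite{MN}. NCLTs on convex bodies and on hypersurfaces are proved in \cite{LRT} and \cite{OV}, and the Tauberian theory behind them is developed in \cite{LO}. For spatiotemporal and functional versions see \cite{MRV,LMNP,DRZ}.

Our starting point is \cite{RM}. There, a spatiotemporal field is restricted to growing spheres, its quadratic functional is written as a chi--squared series, and a Rosenblatt--type limit is identified through a Fredholm determinant. The covariance is assumed to vary regularly. For convex windows, the spectral density is also assumed to decrease near the origin.

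The theorems just cited pass from a hypothesis on the covariance to a limit law. For sums of independent variables, the classical theory also goes in the opposite direction: it lists all possible limits and describes their domains of attraction. The present paper does this for purely spatial fields on growing spheres and functions of even Hermite rank $m$ (Theorem \ref{main}). The only limits are Gaussian and Hermite, and \emph{regular variation of the covariance is necessary for a noncentral limit}. In particular, no sum of a Gaussian and a Hermite variable can appear. For $m=2$, this holds for every isotropic field with continuous covariance tending to zero. For $m\geq4$, we use a weak form of the monotonicity condition in \cite{RM}.

If the functional converged as a process in the radius, its normalization would vary regularly by Lamperti's theorem \cite{Lam}. We only assume convergence of single random variables, to an unspecified law. In the second chaos the law determines the eigenvalues of the kernel (see \cite{NPo}), and the pure point spectrum on the sphere then solves the problem. In a higher chaos there is no such description of the law, and we are not aware of a published classification of this kind.

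We replace the eigenvalues by the Laplace transform. For even $m$, its logarithm is the free energy of a $\phi^m$ field theory on the sphere. We prove that this free energy is asymptotically proportional to the area (Theorem \ref{press}). If all large spheres produce the same law up to a scale factor, this proportionality forces the scale factor to be a power of the radius. Inverting an Abel transform then gives the covariance. The proof of Theorem \ref{press} adapts the conditioning and bracketing ideas of \cite{GRS} and the variational estimates of \cite{BG} to covariances that are neither Markovian nor self--similar.

The paper is organized as follows. Section \ref{prel} contains the assumptions and the construction of the limit laws. Section \ref{laws} states the main result and settles the Gaussian case and rank two. Section \ref{thermo} proves the thermodynamic limit, and Section \ref{conv} applies it to the higher ranks. Section \ref{final} lists open problems.

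\section{Preliminaries}\label{prel}

Fix $d\ge2$. Let $\Sp(t)\subset\R^{d+1}$ be the sphere of radius $t$, with surface measure $dx$ and area $|\Sp(t)|$. Let $\sigma$ be the uniform probability on $\Sp=\Sp(1)$. The distance between two independent uniform points of $\Sp$ has density
\[
w(r)=c\,r^{d-1}(1-r^2/4)^{(d-2)/2},\qquad 0<r<2 .
\]
The spherical harmonics of degree $n$ span a space of dimension $\Gamma_n\asymp(n+1)^{d-1}$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to positive constants. The function $\Lambda(u)=\int e^{iux_1}\sigma(dx)$ satisfies $\Lambda\ge1/2$ on $[0,1]$, and
\begin{equation}\label{bes}
\Lambda(u)=c\,u^{-d/2}\cos(u-\pi d/4)+O(u^{-d/2-1}),\qquad u\to\infty .
\end{equation}

\medskip\noindent\textbf{Assumption A0.} $Z$ is a measurable, centered, homogeneous and isotropic Gaussian field on $\R^{d+1}$, with unit variance and covariance
\[
C(r)=\int_{[0,\infty)}\Lambda(\lambda r)\,G(d\lambda),\qquad G(\{0\})=0 .
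\]
(The last condition says that $C(r)\to0$ as $r\to\infty$.) The function $\mathcal J=c_0+\sum_{q\ge m}c_qH_q$ is square integrable for the standard Gaussian measure, $c_m\neq0$, and $m\ge2$ is even. Here $H_q$ is the $q$th Hermite polynomial.

\medskip\noindent\textbf{Assumption A1.} On some interval $(0,\lambda_0)$ we have $G(d\lambda)=|\Sp|\lambda^df(\lambda)d\lambda$, where $\lambda^{-\varrho}f(\lambda)$ is nonincreasing for some $\varrho\ge0$.

\medskip
Thus $f$ is the spectral density of $Z$ near the origin. We study
\[
Y_R=\int_{\Sp(R)}\mathcal J(Z(x))\,dx,\qquad \widetilde Y_R=\frac{Y_R-\E Y_R}{\sqrt{\operatorname{Var}Y_R}},\qquad V(R)=\int_0^RC(r)^mr^{d-1}dr .
\]

\subsection{Examples}\label{ex}
If $C(r)$ is a completely monotone function of $r^2$ tending to zero, it is a mixture of Gaussian covariances, and A1 holds with $\varrho=0$. This covers the spatial margins of the Cauchy, Mittag--Leffler and Mat\'ern examples in \cite{RM}.

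Assumption A1 does not imply regular variation. For $0<\alpha<d/m$, take $G(d\lambda)=c\lambda^{\alpha-1}(2+\sin\log\lambda)d\lambda$ on $(0,1]$. Then A1 holds, and
\[
C(r)=c\,r^{-\alpha}\big[2\mathfrak m(\alpha)+\operatorname{Im}\big(r^{-i}\mathfrak m(\alpha+i)\big)\big]+O(r^{-d/2}),
\]
where $\mathfrak m(z)=\int_0^\infty\Lambda(u)u^{z-1}du=2^{z-1}\Gamma(\frac{d+1}2)\Gamma(\frac z2)/\Gamma(\frac{d+1-z}2)\ne0$.

\subsection{Wick integrals}
For $N\ge1$, let $T_N$ be the Jackson operator on $\Sp$. Its kernel is proportional to $(\sin(\lceil N\rceil\vartheta/2)/\sin(\vartheta/2))^{2d+4}$, where $\vartheta$ is the angle, and $T_N1=1$ (see \cite{DX}). It is a Markov operator, its kernel is $\lesssim N^d$, and $T_N\to I$ strongly in $L^p$ for $p<\infty$. It multiplies harmonics of degree $n$ by $\tau_n(N)$, where
\begin{equation}\label{jack}
|\tau_n|\le1,\qquad|1-\tau_n|\lesssim(n/N)^2,\qquad\tau_n=0\ \text{ for }n>(d+2)N .
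\end{equation}

Put $H_i(x;v)=v^{i/2}H_i(x/\sqrt v)$, and $\wick{X^i}=H_i(X;\E X^2)$ for a centered Gaussian variable $X$. A function $K(r)$ is identified with the kernel $K(|x-y|)$.

\begin{lemma}\label{wick}
Let $K\in L^m(\sigma\otimes\sigma)$ be the kernel of a nonnegative operator, and let $X$ be the centered generalized Gaussian field on $\Sp$ with covariance $K$.
\begin{enumerate}
\item[(a)] As $N\to\infty$, $\int\wick{(T_NX)^m}d\sigma$ converges in $L^2$ to a centered variable $F(K)$ with variance $m!\iint K^m$. For continuous $K$, $F(K)=\int\wick{X^m}d\sigma$.
\item[(b)] If $K_j\to K$ in $L^m$, then $F(K_j)\to F(K)$ in law.
\item[(c)] If $0\le K'\le K$ as operators and $K'\in L^m$, then $\E e^{-\theta F(K')}\le\E e^{-\theta F(K)}$.
\item[(d)] Let $K$ be rotation invariant, and let $\mathcal A$ be the operator with kernel $K^{m/2}$. Then $\mathcal A\ge0$, $\|\mathcal A\|\ge(\iint K)^{m/2}$, and $\E F(K)^3=(m!/(m/2)!)^3\operatorname{Tr}\mathcal A^3$.
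\end{enumerate}
\end{lemma}

\begin{proof}
The approximations of orders $N$ and $N'$ have covariance $m!\iint((T_N\otimes T_{N'})K)^m$, which tends to $m!\iint K^m$. This gives (a). It also shows that the convergence in (a) is uniform on compact subsets of $L^m$.For fixed $N$, the field $T_NX$ is finite dimensional, and its covariance depends continuously on $K$. This gives (b).

For (c), write $X=X'+X''$ with independent summands. Then $\E[F(K)|X']=F(K')$, and Jensen's inequality applies.

For continuous $K$, (d) follows from the diagram formula and the Schur product theorem, since $K-\iint K$ is nonnegative definite. The general case follows by approximation and hypercontractivity.
\end{proof}

For $0\le\alpha<d/m$, the \emph{spherical Hermite variable} $\mathcal H_{m,\alpha}$ is $F(r^{-\alpha})$ divided by its standard deviation. Thus $\mathcal H_{m,0}$ is a normalized Hermite polynomial of one Gaussian variable, and $\mathcal H_{2,\alpha}$ is the spatial version of the limit in \cite{RM}.

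\section{Limit laws and their domains of attraction}\label{laws}

\begin{theorem}\label{main}
Let Assumption A0 hold, and let $R\to\infty$.
\begin{enumerate}
\item[(i)] $\widetilde Y_R$ converges in law to $\mathcal N(0,1)$ if and only if $V$ is slowly varying.
\item[(ii)] Suppose that
\begin{equation}\label{rv}
C(r)=r^{-\alpha}\mathcal L(r),\qquad0\le\alpha<d/m,
\end{equation}
with $\mathcal L$ eventually positive and slowly varying. Then $\widetilde Y_R\to\operatorname{sgn}(c_m)\mathcal H_{m,\alpha}$ in law. These laws are not Gaussian, and they are distinct for distinct $\alpha$.
\item[(iii)] Suppose that $m=2$, or that Assumption A1 holds. If $(Y_R-a_R)/d_R$ has a nondegenerate limit law for some $a_R\in\R$ and $d_R>0$, then either $V$ is slowly varying or \eqref{rv} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
The sufficiency in (i) is of Breuer--Major type \cite{BM}. The convergence in (ii) is the spherical form of the classical NCLT (compare \cite{OV,RM}). The main contribution is (iii). For instance, for the oscillating example of Section \ref{ex} it shows that no centering and scaling give a nondegenerate limit.
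\end{remark}

Define
\[
s(R)=\Big(\int_0^2C(Rr)^mw(r)dr\Big)^{1/m},\qquad g(R)=G[0,1/R],
\]
\[
K_R(r)=\frac{C(Rr)}{s(R)},\qquad\mu_R[0,\lambda]=\frac{g(R/\lambda)}{s(R)},\qquad S_R=\frac{\int H_m(Z(Rx))\sigma(dx)}{s(R)^{m/2}} .
\]
Then $K_R(r)=\int\Lambda(\lambda r)\mu_R(d\lambda)$, $\int K_R^mw=1$, and $S_R=F(K_R)$.

The function $C(|x|)^m$ is nonnegative and positive definite on $\R^d$. Let $\psi$ be the autoconvolution of the indicator of the centered ball of radius $R/2$. Since $\widehat\psi\ge0$, we have $\int C^m\psi(\cdot-y)\le\int C^m\psi$ for every $y$. A bounded number of translates of $\psi$ dominates $\psi(0)$ on the ball of radius $2R$. Hence $V(2R)\lesssim V(R)$.

Moreover, $\int C(Rr)w(r)dr=\int\Lambda(R\lambda)^2G(d\lambda)$. Therefore, for all $R>0$ and $\lambda\ge1$,
\begin{equation}\label{basic}
s(R)^m\asymp\frac{V(R)}{R^d},\qquad\frac{g(R)}{s(R)}\le4\int K_Rw\le4,\qquad\mu_R[0,\lambda]\lesssim\lambda^{d/m} .
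\end{equation}
The third bound follows from the first two and the monotonicity of $V$. We also get $s(tR)\asymp s(R)$ for each fixed $t>0$.

For $q>m$ and $r_0>0$,
\[
\int|C(Rr)|^qw(r)dr\le s(R)^m\sup_{r\ge r_0}|C(r)|+O((r_0/R)^d).
\]
The orthogonality of the chaoses now gives the reduction principle:
\begin{equation}\label{red}
V(\infty)=\infty\quad\Longrightarrow\quad\widetilde Y_R-\operatorname{sgn}(c_m)S_R/\sqrt{m!}\to0\ \text{ in }L^2 .
\end{equation}

\subsection{The Gaussian domain of attraction}

\begin{lemma}\label{clt}
Let $R\to\infty$ along a sequence.
\begin{enumerate}
\item[(a)] If $\mu_R\to0$ vaguely on $[0,\infty)$, then $K_R\to0$ in $L^m_{\rm loc}(0,\infty)$.
\item[(b)] If $K_R\to0$ in $L^m_{\rm loc}(0,\infty)$, then $\widetilde Y_R\to\mathcal N(0,1)$ in law.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A\ge2$ be an integer. The frequencies $\lambda<A$ contribute $o(1)$ to $K_R$, uniformly in $r$. Let $K_R^{(A)}$ be the remainder. It suffices to show that its norm in $L^m[\delta,1/\delta]$ tends to zero as $A\to\infty$, uniformly in $R$. For $m\ge4$, \eqref{bes} and \eqref{basic} give $|K_R^{(A)}(r)|\lesssim r^{-d/2}A^{d/m-d/2}$, which is enough.

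For $m=2$, put $\Sigma=\sum_{k\ge A}k^{-d}\mu_R([k,k+1))^2$. We first claim that
\[
\int_\delta^{1/\delta}|K_R^{(A)}|^2dr\lesssim_\delta\Sigma .
\]
For the error term in \eqref{bes}, this is the Cauchy--Schwarz inequality. For the main term, integrate $|\int_{[A,\infty)}e^{i\lambda r}\lambda^{-d/2}\mu_R(d\lambda)|^2$ against an integrable majorant of $1_{[\delta,1/\delta]}$ whose Fourier transform has compact support.

Next, let $\psi$ be the autoconvolution of the indicator of the centered ball of radius $1/2$ in $\R^{d+1}$. Then $\widehat\psi\ge0$, and $\widehat\psi\gtrsim1$ on the ball of radius $2$. Let $\bar\mu$ be the isotropic measure on $\R^{d+1}$ with radial part $\mu_R$. For $1/A\le\rho\le1$,
\[
\int_0^\rho K_R^2r^ddr\gtrsim\int K_R(|x|)^2\psi(x/\rho)dx=\rho^{d+1}\iint\widehat\psi(\rho(\xi-\xi'))\bar\mu(d\xi)\bar\mu(d\xi')\gtrsim\rho\Sigma .
\]
In the last step we kept only the pairs lying in a common shell $k\le|\xi|<k+1$ and making an angle at most $1/(\rho(k+1))$. Integrating against $\rho^{-2}d\rho$ gives $\Sigma\log A\lesssim\int_0^1K_R^2r^{d-1}dr\lesssim1$.

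(b) Write the $q$th chaotic component of $Y_R/(|\Sp(R)|s(R)^{m/2})$ as $c_qI_q(f_q)$. Then $\|f_q\|\le1=\|f_m\|$. Consider the probability densities
\[
\pi_1=K_R^m(|x-y|)K_R^m(|z-u|),\qquad\pi_2=K_R^m(|x-z|)K_R^m(|y-u|)
\]
on $\Sp^4$, and the set $B=\{|x-y|<\delta\}$. Since $|C|^q\le C^m$, for $1\le i<q$ the contractions satisfy
\[
\|f_q\otimes_if_q\|^2\le\int\pi_1^{i/q}\pi_2^{1-i/q}\le\pi_1(B^c)^{i/q}+\pi_2(B)^{1-i/q}.
\]
Here $\pi_1(B^c)\to0$ and $\pi_2(B)\lesssim\delta^d$, so all contractions tend to zero. The variance of the $q$th component is at most $q!c_q^2$, which is summable. The chaotic CLT \cite[Theorem 6.3.1]{NPe} therefore applies along every subsequence on which all the norms $\|f_q\|$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i), and of the convergence in (ii)]
By \eqref{basic}, $V$ is slowly varying if and only if $K_R\to0$ in $L^m_{\rm loc}(0,\infty)$. Lemma \ref{clt}(b) thus gives the sufficiency in (i).

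For the necessity we may assume $V(\infty)=\infty$. As in \cite{NV}, we use the third moment. By \eqref{red} and hypercontractivity, $\E S_R^3\to0$. Lemma \ref{wick}(d) and \eqref{basic} give $g(R)/s(R)\to0$. Since $s(R/\lambda)\asymp s(R)$ for fixed $\lambda$, it follows that $\mu_R\to0$ vaguely. Now apply Lemma \ref{clt}(a).

Under \eqref{rv} we have $V(\infty)=\infty$, and Potter's bounds \cite{BGT} give $C(Rr)/C(R)\to r^{-\alpha}$ in $L^m(w)$. Apply Lemma \ref{wick}(b) and \eqref{red}. By Lemma \ref{wick}(d), $\mathcal H_{m,\alpha}$ has a positive third moment, so it is not Gaussian. That the laws are distinct is proved in Section \ref{conv}.
\end{proof}

\subsection{Scaling limits of the spectral measure}\label{hullsec}

We begin the proof of (iii). Assume that a nondegenerate limit exists and that $V$ is not slowly varying. By \eqref{red} and hypercontractivity, every subsequential limit of $\widetilde Y_R$ has mean zero and variance one. By the convergence of types theorem, all these limits coincide. By (i), they are not Gaussian. Hence
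\begin{equation}\label{hyp}
S_R\to S_\infty\ \text{ in law, and }S_\infty\text{ is not Gaussian.}
\end{equation}
We have to deduce \eqref{rv} from \eqref{hyp}.

Let $\Omega$ be the set of vague limit points of $\mu_R$ on $[0,\infty)$ as $R\to\infty$. It is compact by \eqref{basic}. For a measure $\mu$ put
\[
K_\mu(r)=\int\Lambda(\lambda r)\mu(d\lambda),\quad s_\mu(t)=\Big(\int K_\mu(tr)^mw(r)dr\Big)^{1/m},\quad\mu^{(t)}[0,\lambda]=\frac{\mu[0,\lambda/t]}{s_\mu(t)} .
\]

\begin{lemma}\label{hull}
Under \eqref{hyp} there is $\alpha_+\in(0,d/m)$ such that the following statements hold, with constants uniform in $\mu\in\Omega$.
\begin{enumerate}
\item[(a)] $s_\mu(t)\asymp\mu[0,1/t]$, and $\mu[0,\lambda\xi]\lesssim\lambda^{\alpha_+}\mu[0,\xi]$ for $\xi>0$ and $\lambda\ge1$.
\item[(b)] If $\mu_{R_j}\to\mu$, then $K_{R_j}\to K_\mu$ locally uniformly on $(0,\infty)$. Moreover, $|K_\mu(r)|\lesssim1+r^{-\alpha_+}$, $s_\mu(1)=1$ and $\int K_\mu w>0$.
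\item[(c)] $F(K_\mu)$ has the law of $S_\infty$, and $\mu^{(t)}\in\Omega$ for every $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{clt}, the zero measure is not in $\Omega$. Hence there is $\lambda_1$ such that $\mu_R[0,\lambda_1]\gtrsim1$ for large $R$. By \eqref{basic}, we obtain $g(R)\asymp s(R)$ and $\int K_Rw\gtrsim1$ for large $R$.

H\"older's inequality gives $\int_0^\delta|K_R|w\lesssim\delta^{d(1-1/m)}$. So $\int_\delta^2K_R^mw\gtrsim1$ for a small fixed $\delta$. Consequently $V(2R)\ge(1+c)V(\delta R)$ for some $c>0$ and all large $R$. Iterating, and using $V(r)\lesssim r^d$ for bounded $r$, we find $\epsilon\in(0,d)$ such that $V(R/\lambda)\lesssim\lambda^{-\epsilon}V(R)$ for all $\lambda\ge1$ and large $R$. With $\alpha_+=(d-\epsilon)/m$, this gives
\[
g(R/\lambda)\lesssim\lambda^{\alpha_+}g(R),\qquad\mu_R[0,\lambda]\lesssim\lambda^{\alpha_+}.
\]

Since $\alpha_+<d/2$, \eqref{bes} yields $|K_R(r)|\lesssim1+r^{-\alpha_+}$ and the locally uniform convergence in (b). Since $m\alpha_+<d$, dominated convergence gives $K_{R_j}(t\,\cdot)\to K_\mu(t\,\cdot)$ in $L^m(w)$ for each $t>0$. Thus $s(tR_j)/s(R_j)\to s_\mu(t)$ and $\mu_{tR_j}\to\mu^{(t)}$. The remaining assertions follow by passing to the limit and using Lemma \ref{wick}(b).
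\end{proof}

By Lemma \ref{hull}(b), property \eqref{rv} follows once we find $c>0$ and $\alpha\in[0,d/m)$ such that
\begin{equation}\label{goal}
K_\mu(r)=c\,r^{-\alpha},\qquad0<r\le2,\quad\text{for all }\mu\in\Omega .
\end{equation}

\subsection{Rank two via the pure point spectrum}

\begin{proof}[Proof of Theorem \ref{main}(iii) for $m=2$]
Let $B_n(K)$ be the eigenvalue of $K$ on the harmonics of degree $n$. For $\mu\in\Omega$, the Karhunen--Lo\`eve expansion gives
\[
\E e^{izS_\infty}=\prod_{n\ge0}\Big[(1-2izB_n(K_\mu))\,e^{2izB_n(K_\mu)}\Big]^{-\Gamma_n/2}.
\]
The poles of the logarithmic derivative determine the set of nonzero eigenvalues. Thus all the numbers $B_n(K_\mu)$, $\mu\in\Omega$, belong to one countable set.

The function $R\mapsto B_n(K_R)$ is bounded and continuous, so its limit points form an interval. That interval must be a single point. Hence all the functions $K_\mu$ agree on $(0,2]$ with one continuous function $K$.

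Since $\mu^{(t)}\in\Omega$, we have $K(tr)=s_\mu(t)K(r)$ for $t\le1$ and $r\le2$. Therefore $s_\mu$ is multiplicative and continuous on $(0,1]$, and $K(r)=cr^{-\alpha}$. Lemma \ref{hull} gives $c>0$ and $0\le\alpha\le\alpha_+$. This is \eqref{goal}.
\end{proof}

\section{A thermodynamic limit on the sphere}\label{thermo}

This section is independent of \eqref{hyp}. Fix an even $m\geq2$ and numbers $\varrho\ge0$ and $0<\alpha_-\le\alpha_+<d/m$. Let $\mathcal M$ be the class of measures $\mu(d\lambda)=|\Sp|\lambda^df(\lambda)d\lambda$ such that $\lambda^{-\varrho}f(\lambda)$ is nonincreasing on $(0,\infty)$ and, with fixed constants,
\begin{equation}\label{class}
\mu[0,1]\asymp1,\qquad\lambda^{\alpha_-}\lesssim\frac{\mu[0,\lambda\xi]}{\mu[0,\xi]}\lesssim\lambda^{\alpha_+},\qquad\xi>0,\ \lambda\ge1 .
\end{equation}

Let $X$ be an isotropic Gaussian field on $\Sp(t)$, $t\geq1$, whose covariance operator on $L^2(\Sp(t),dx)$ has eigenvalues $b=(b_n)$. Define its \emph{pressure} by
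\[
P_t(b,\theta)=\frac1{|\Sp(t)|}\log\E\exp\Big(-\theta\int_{\Sp(t)}\wick{X^m}dx\Big),\qquad\theta\ge0,
\]
where the integral is understood as in Lemma \ref{wick}. The pressure is convex and nondecreasing in $\theta$, and vanishes at $\theta=0$. By Lemma \ref{wick}(c), it is nondecreasing in $b$. When the covariance is $K_\mu(|x-y|)$ we write $P_t(\mu,\theta)$.

\begin{theorem}\label{press}
For each $\mu\in\mathcal M$ there is a strictly increasing function $p_\mu:(0,\infty)\to(0,\infty)$ such that
\[
P_{t_j}(\mu_j,\theta)\to p_\mu(\theta),\qquad\theta>0,
\]
whenever $t_j\to\infty$ and $\mu_j\in\mathcal M$ converges vaguely to $\mu$.
\end{theorem}

The proof needs two lemmas. Put $\nu_n=n+(d-1)/2$ and $\xi_n=\nu_n/t$.

\begin{lemma}\label{eig}
For $\mu\in\mathcal M$, the eigenvalues of $K_\mu$ on $\Sp(t)$ satisfy $b_n\asymp\xi_n^{-d}\mu[0,\xi_n]$, uniformly in $n$, $t$ and $\mu$. Along a sequence as in Theorem \ref{press}, $b_n-\mathsf b(\xi_n)\to0$ uniformly for $\xi_n$ in compact subsets of $(0,\infty)$, where
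\[
\mathsf b(\xi)=2(2\pi)^d\int_0^\infty f\big(\sqrt{\xi^2+u^2}\big)du\asymp\xi^{-d}\mu[0,\xi]
\]
is continuous.
\end{lemma}

\begin{proof}
The expansion of a plane wave in spherical harmonics gives
\begin{equation}\label{bn}
b_n=(2\pi)^{d+1}\int_0^\infty f(\lambda)\,t\lambda J_{\nu_n}(t\lambda)^2d\lambda .
\end{equation}
Monotonicity of $\lambda^{-\varrho}f$ gives $\lambda^{d+1}f(\lambda)\lesssim\mu[0,\lambda]$ and $\mu(\lambda,A\lambda]\lesssim_A\lambda^{d+1}f(\lambda)$. Taking $A$ large in \eqref{class}, we get $f(\lambda)\asymp\lambda^{-d-1}\mu[0,\lambda]$.

We use three facts about $J_\nu$, for $\nu=\nu_n$, and Lommel's integral (see \cite{Wat})
\[
\Theta_\nu(x)=\int_0^xuJ_\nu(u)^2du=\tfrac12\big[x^2J_\nu'(x)^2+(x^2-\nu^2)J_\nu(x)^2\big].
\]
\begin{itemize}
\item The recurrence relations give $\Theta_\nu-\Theta_{\nu+2}=2(\nu+1)J_{\nu+1}^2\ge0$. Hence $\Theta_\nu(x)\lesssim x$, uniformly in $n$.
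\item The bound $|J_\nu(x)|\le(ex/2\nu)^\nu$ gives $t\lambda J_\nu(t\lambda)^2\lesssim(\lambda/\xi_n)^d$ for $\lambda\le\xi_n/4$.
\item Debye's expansions give $\Theta_\nu(\nu u)/\nu\to\pi^{-1}(u^2-1)_+^{1/2}$ as $\nu\to\infty$, for each $u>1$. By monotonicity in $u$, this holds locally uniformly for $u\ge0$.
\end{itemize}

By the second fact, the range $\lambda\le\epsilon\xi_n$, $\epsilon\le1/4$, contributes $O(\xi_n^{-d}\mu[0,\epsilon\xi_n])$ to \eqref{bn}. By the first, the range $\lambda\asymp2^l\xi_n$ contributes $O((2^l\xi_n)^{-d}\mu[0,2^l\xi_n])$. Summation proves the upper bound. The lower bound follows from $\Theta_\nu(2\nu)\gtrsim\nu$ and $f\gtrsim\xi_n^{-d-1}\mu[0,\xi_n]$ on $(0,2\xi_n]$.

Now let $\xi_{n_j}\to\xi>0$. By the third fact, the measures integrating $f_j$ in \eqref{bn} converge vaguely to the atomless measure $\pi^{-1}\lambda(\lambda^2-\xi^2)^{-1/2}1_{\lambda>\xi}\,d\lambda$. The monotone functions $\lambda^{-\varrho}f_j$ converge to $\lambda^{-\varrho}f$ at its continuity points. Bounding them by step functions gives convergence of the integrals over compact ranges of $\lambda$. The preceding estimates control both tails uniformly. Thus $b_{n_j}\to\mathsf b(\xi)$. Finally, $\mathsf b$ is continuous by dominated convergence.
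\end{proof}

The next lemma removes the high frequencies, uniformly in the volume.

\begin{lemma}\label{uv}
Fix $\theta>0$. Suppose that $0\le b_n\lesssim\xi_n^{-d}\max(\xi_n^{\alpha_-},\xi_n^{\alpha_+})$. Then, uniformly in $b$ and $t\ge1$,
\[
P_t(b,\theta)\lesssim1,\qquad P_t(b,\theta)\le P_t(b\,1_{\{\xi_n\le M\}},\theta)+o(1)\quad\text{as }M\to\infty .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_+$, and let $K$ be the covariance kernel. For $A\ge1$, the part of $K(x,\cdot)$ with degrees in $(At,2At]$ is $O(A^\alpha)$ in the supremum norm and $O(A^{\alpha-d/2})$ in $L^2(dx)$. Splitting $K$ at degree $At$ and interpolating, we obtain
\begin{equation}\label{split}
\sup|K^{\le A}|\lesssim A^\alpha,\qquad\|K^{>A}(x,\cdot)\|_{L^m(dx)}\lesssim A^{\alpha-d/m}.
\end{equation}
These estimates use only the absolute values of the eigenvalues.

The Wick integrals of the finite truncations of $X$ form a martingale converging in $L^2$. By Fatou's lemma, we may assume that only finitely many $b_n$ are nonzero. Put $T=T_{Mt}$, acting on $\Sp(t)$, with multipliers $\tau_n$. By \eqref{jack} and monotonicity in $b$, it suffices to compare $b$ with $\tau^2b$.

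Below, $\langle\cdot\rangle$ denotes the expectation of the average over $\Sp(t)$, and $\|\cdot\|_p=\langle|\cdot|^p\rangle^{1/p}$.

\emph{Step 1: Wick powers.} Let $\Xi_i=\wick{X^i}$ and $\Xi_i'=\wick{(TX)^i}$, and let $\Pi_A$ be the projection on degrees at most $At$. We claim that, for $1\le i<m$ and $p<\infty$,
\begin{equation}\label{xi}
\|\Pi_A\Xi_i\|_p+\|\Pi_A\Xi_i'\|_p\lesssim A^{i\alpha/2},\qquad\lim_{M\to\infty}\|\Pi_A(\Xi_i-\Xi_i')\|_p=0,
\end{equation}
where the limit is uniform in $b$ and $t$ for fixed $A$.

By hypercontractivity we may take $p=2$. Choose $N\asymp At$ such that $\tau_n(N)^2\ge1/2$ for $n\le At$. Let $D$ be the kernel of $T_N^2$ with respect to $dy$. It is a probability density, bounded by $O(A^d)$. Every centered isotropic field $\Xi$ with covariance $Q$ satisfies $\|\Pi_A\Xi\|_2^2\le2\int D(x,y)Q(x,y)dy$, because the eigenvalues of $Q$ are nonnegative.

The covariances of $\Xi_i$, $\Xi_i'$ and $\Xi_i-\Xi_i'$ are $i!$ times
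\[
K^i,\qquad(T^2K)^i,\qquad K^i-2(TK)^i+(T^2K)^i .
\]
By \eqref{split}, the kernels $K$, $TK$ and $T^2K$ are $O(A^\alpha)$ in $L^m(D\,dy)$. Splitting at degree $A't$ instead, and using \eqref{jack}, their differences have norm
\[
O\big((A'/M)^2A'^{\alpha}+A^{d/m}A'^{\alpha-d/m}\big).
\]
Let $M\to\infty$ and then $A'\to\infty$. This proves \eqref{xi}.

\emph{Step 2: coupling.} Let $\gamma$ be the law of $X$. Let $\gamma_\theta$ be the probability measure whose density with respect to $\gamma$ is proportional to $\exp(-\theta\int\wick{X^m})$. Let $\mathsf e$ be their relative entropy $\operatorname{Ent}(\gamma_\theta|\gamma)$ divided by $|\Sp(t)|$.

Talagrand's inequality \cite{Tal} bounds the quadratic transport cost, in the Cameron--Martin norm $|\cdot|_\gamma$, by twice the relative entropy. So there is a coupling in which $X$ has law $\gamma$, $X+h$ has law $\gamma_\theta$, and $\E|h|_\gamma^2\le2\mathsf e|\Sp(t)|$. The Gibbs variational principle, and the fact that applying $T$ does not increase relative entropy, give
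\begin{align}
P_t(b,\theta)&=-\theta\sum_{i=0}^{m-1}\binom mi\langle\Xi_ih^{m-i}\rangle-\mathsf e,\label{g1}\\
P_t(\tau^2b,\theta)&\ge-\theta\sum_{i=0}^{m-1}\binom mi\langle\Xi_i'(Th)^{m-i}\rangle-\mathsf e.\label{g2}
\end{align}
The terms with $i=m$ are absent because they are centered.

\emph{Step 3: an a priori bound.} Put $\mathcal E=1+\|h\|_m^m+\mathsf e$, which is finite. Let $h_l=[I-(I-T_{2^lt})^d]h$ for $l\ge0$. Then $h_l$ has degree $O(2^lt)$, and $h_l\to h$. The multiplier producing $h_{l+1}-h_l$ from $h$ is $O(\min(1,(n/2^lt)^{2d}))$. The bound on $b_n$ and the Markov property of $T_N$ therefore give
\[
\|h_{l+1}-h_l\|_2\lesssim2^{-l(d-\alpha)/2}\mathcal E^{1/2},\qquad\|h_l\|_m\lesssim\mathcal E^{1/m}.
\]

For $1\le i<m$ set
\[
\kappa=\frac i{m-1},\qquad\frac1r=\frac\kappa2+\frac{1-\kappa}m,\qquad p=\frac2\kappa,\qquad\text{so that}\quad\frac1p+\frac1r+\frac{m-i-1}m=1 .
\]
By interpolation, $\|h_{l+1}-h_l\|_r\lesssim2^{-l\kappa(d-\alpha)/2}\mathcal E^{1/r}$. The polynomial $h_{l+1}^{m-i}-h_l^{m-i}$ has degree $O(2^lt)$. When integrating against it, we may thus replace $\Xi_i$ by $\Pi_A\Xi_i$ with $A\asymp2^l$. H\"older's inequality and \eqref{xi} give
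\begin{equation}\label{tel}
|\langle\Xi_i(h_{l+1}^{m-i}-h_l^{m-i})\rangle|\lesssim2^{-l\kappa(d-m\alpha)/2}\,\mathcal E^{1-1/p}.
\end{equation}
This is summable in $l$, since $m\alpha<d$. Similarly, $|\langle\Xi_ih_0^{m-i}\rangle|\lesssim\mathcal E^{1-i/m}$.

Hence \eqref{g1} yields, for some $c>0$,
\[
0\le P_t(b,\theta)\le-\theta\|h\|_m^m-\mathsf e+O(\mathcal E^{1-c}).
\]
It follows that $\mathcal E\lesssim1$ and $P_t(b,\theta)\lesssim1$.

\emph{Step 4: comparison.} Subtract \eqref{g2} from \eqref{g1}. The term $i=0$ is nonpositive, because $m$ is even and $\|Th\|_m\le\|h\|_m$.

For $i\ge1$, estimate \eqref{tel} also holds for the pair $(\Xi_i',Th)$. So we may replace $h$ by $h_l$ in both terms, with an error that tends to zero uniformly as $l\to\infty$.

Fix $l$. By \eqref{jack}, $\|h_l-Th_l\|_2\lesssim(2^l/M)^2$. Interpolating with the $L^m$ bound, $\|h_l-Th_l\|_r\to0$ as $M\to\infty$. H\"older's inequality and \eqref{xi} now give
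\[
\langle\Xi_i'(Th_l)^{m-i}\rangle-\langle\Xi_ih_l^{m-i}\rangle\to0,
\]
uniformly in $b$ and $t$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{press}]
Let $b$ be the eigenvalue sequence of $K_{\mu_j}$ on $\Sp(t)$, $t=t_j$. By Lemma \ref{eig}, it satisfies the hypothesis of Lemma \ref{uv}. Fix $\theta,\delta>0$.

\emph{Step 1: truncation.} Choose $M$ such that $b'=b\,1_{\{\xi_n\le M\}}$ satisfies $P_t(b,\theta)\le P_t(b',\theta)+\delta$. Let $b''=\min(b',M')$. Let $v'$ and $v''$ be the pointwise variances of the corresponding fields. They are bounded in terms of $M$.

For large $M'$, the inequality $b_n>M'$ forces $\xi_n\lesssim M'^{-1/d}$. Hence $v'-v''\lesssim M'^{-\alpha_-/d}$. The density of the first Gaussian law with respect to the second is at most $\exp(\int X^2dx/(2M'))$. Choosing first $\delta'>0$ small and then $M'$ large, we can ensure that
\[
\theta H_m(x;v')-x^2/(2M')\ge(1-\delta')\theta H_m(x;v'')-\delta,\qquad x\in\R .
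\]
Therefore
\begin{equation}\label{trunc}
P_t(b,\theta)\le P_t(b'',\theta)+2\delta .
\end{equation}

\emph{Step 2: a field of finite range.} The function $\mathsf b$ is continuous, tends to infinity at $0$, and satisfies $\mathsf b(\xi)\gtrsim(1+\xi)^{-d}$. So there is a real radial function $\phi\in C_c^\infty(\R^d)$ such that
\[
\widehat\phi^{\,2}<\mathsf b\ \text{ everywhere},\qquad(1+\delta)\widehat\phi^{\,2}>\min(\mathsf b,M')\ \text{ on }\{|\xi|\le M\}.
\]
Indeed, take a smooth radial function of compact support with these two properties, and approximate it in the Schwartz space by Fourier transforms of test functions.

Let $k$ be the operator on $\Sp(t)$ whose kernel is $\phi$ evaluated at the geodesic distance. By the Mehler--Heine formula, its eigenvalues satisfy $k_n-\widehat\phi(\xi_n)\to0$ uniformly for bounded $\xi_n$. Applying $(1-\Delta)^d$ to the kernel gives $|k_n|\lesssim(1+\xi_n)^{-2d}$. Together with Lemma \ref{eig}, this shows that for some $\eta>0$ and all large $j$,
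\begin{equation}\label{sand}
b_n''\le(1+\delta)k_n^2,\qquad k_n^2\le(1-\eta)^2b_n,\qquad n\ge0 .
\end{equation}
Let $X_0=kW$, where $W$ is white noise on $\Sp(t)$. This field has a bounded range of dependence.

\emph{Step 3: blocks.} Choose $\chi_0\in C_c^\infty((0,1)^d)$ with $0\le\chi_0\le1$ and $\int\chi_0^m>1/(1+\delta)$. Let $\ell$ be large and fixed. A \emph{block} is an image of $[0,\ell]^d$ under a normal coordinate chart of $\Sp(t)$. All blocks are congruent.

As $t\to\infty$, the sphere contains $N_t=(1+o(1))\ell^{-d}|\Sp(t)|$ disjoint blocks. To see this, cut it into regular cells of diameter of order $\sqrt t$. These are Euclidean up to a distortion $1+o(1)$. In each cell use a cubic lattice of mesh $\ell(1+o(1))$, and discard the cubes near the boundary.

Let $\chi$ equal $\chi_0(\cdot/\ell)$ in the coordinates of each block, and zero elsewhere. For large $\ell$, the components of the support of $\chi$ in different blocks are farther apart than the range of $X_0$. Hence
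\begin{equation}\label{blocks}
\frac1{|\Sp(t)|}\log\E\exp\Big(-\theta'\!\int\chi^m\wick{X_0^m}dx\Big)\longrightarrow z(\theta'),\qquad\theta'>0,
\end{equation}
where, with $W_0$ a white noise on $\R^d$,
\[
z(\theta')=\ell^{-d}\log\E\exp\Big(-\theta'\!\int_{\R^d}\chi_0(u/\ell)^m\wick{(\phi*W_0)(u)^m}du\Big).
\]
Indeed, the expectation factorizes into $N_t$ equal terms. In one block the covariance and the volume element converge uniformly to their Euclidean counterparts. So the block integral converges in law, and it is bounded below uniformly in $t$. By the strict Jensen inequality, $z(\theta')>0$.

\emph{Step 4: upper bound.} The average of $\chi^m$ over all rotations is a constant $\bar\chi$, and $\bar\chi>1/(1+\delta)$ for large $t$. Thus $\int\wick{X_0^m}$ is an average of variables, each distributed as $\bar\chi^{-1}\int\chi^m\wick{X_0^m}$. Jensen's inequality and \eqref{blocks} give $\limsup P_t(k^2,\theta')\le z((1+\delta)\theta')$. By \eqref{trunc} and \eqref{sand},
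\begin{equation}\label{up}
\limsup_jP_{t_j}(\mu_j,\theta)\le z\big((1+\delta)^{m/2+1}\theta\big)+2\delta .
\end{equation}

\emph{Step 5: lower bound.} The derivatives of $\chi$ of orders $1,\dots,2d$ are $O(1/\ell)$. So the kernel of $(k\chi-\chi k)(1-\Delta)^d$ is $O(1/\ell)$ and has bounded range. By Schur's test, its operator norm is $O(1/\ell)$.

Let $\mathcal K$ be the covariance operator with eigenvalues $b$. Since $b_n\gtrsim(1+\xi_n)^{-d}$, \eqref{sand} gives, in $L^2(\Sp(t))$,
\[
\|k\chi u\|\le\|ku\|+O(1/\ell)\|(1-\Delta)^{-d}u\|\le(1-\eta+O(1/\ell))\|\mathcal K^{1/2}u\| .
\]
The implied constants do not depend on $\ell$ or, for large $j$, on $j$. We may therefore fix $\ell$ so large that $\chi k^2\chi\le\mathcal K$. The left side is the covariance of $\chi X_0$, and $\wick{(\chi X_0)^m}=\chi^m\wick{X_0^m}$. Lemma \ref{wick}(c) and \eqref{blocks} give
\begin{equation}\label{low}
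\liminf_jP_{t_j}(\mu_j,\theta')\ge z(\theta')>0,\qquad\theta'>0 .
\end{equation}

\emph{Conclusion.} By \eqref{up} and \eqref{low},
\[
\limsup_jP_{t_j}(\mu_j,\theta)\le\liminf_jP_{t_j}\big(\mu_j,(1+\delta)^{m/2+1}\theta\big)+2\delta .
\]
The pressures are convex in $\theta$ and locally uniformly bounded by Lemma \ref{uv}, hence equicontinuous. Letting $\delta\to0$ shows that the limit exists. It is finite and positive. Interlacing two sequences shows that it depends only on $\mu$ and $\theta$. Finally, $p_\mu(\theta)/\theta$ is nondecreasing by convexity, so $p_\mu$ is strictly increasing.
\end{proof}

\section{The converse NCLT via the Laplace transform}\label{conv}

\begin{proof}[End of the proof of Theorem \ref{main}(ii)]
For $0<\alpha<d/m$, the kernel $r^{-\alpha}$ equals $K_\mu$ with $\mu(d\lambda)=c\lambda^{\alpha-1}d\lambda$. Its Wick integral over $\Sp(t)$ is distributed as a constant times $t^{d-m\alpha/2}\mathcal H_{m,\alpha}$. Theorem \ref{press} gives
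\begin{equation}\label{tail}
\log\E e^{-\theta\mathcal H_{m,\alpha}}\sim c(d,m,\alpha)\,\theta^{2d/(2d-m\alpha)},\qquad\theta\to\infty,
\end{equation}
with $0<c(d,m,\alpha)<\infty$. For $\alpha=0$ the variable is bounded below, so the left side is $O(\theta)$. Thus the law determines $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii) under Assumption A1]
We work under \eqref{hyp} and prove \eqref{goal}.

\emph{Step 1: the slowly varying case.} Suppose that the Dirac mass $\delta_0$ belongs to $\Omega$. Then $S_\infty$ has the law of $F(1)$. By Lemma \ref{wick}(d), for each $\mu\in\Omega$ the nonnegative operator $\mathcal A$ with kernel $K_\mu^{m/2}$ satisfies $\operatorname{Tr}\mathcal A^2=\operatorname{Tr}\mathcal A^3=1$. It therefore has rank one. Being rotation invariant, it has a constant kernel. Since $K_\mu$ is continuous and $\int K_\mu w>0$, we get $K_\mu=1$ on $(0,2]$. This is \eqref{goal} with $\alpha=0$.

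\emph{Step 2: otherwise, $\Omega$ lies in a class $\mathcal M$.} Suppose that $\delta_0\notin\Omega$. We claim that $\mu[0,A]\ge2\mu[0,1]$ for some $A$ and all $\mu\in\Omega$.

If not, then for each $n$ some $\mu\in\Omega$ has $\mu[0,4^{n^2}]<2\mu[0,1]$. By the pigeonhole principle, $\mu[0,4^nx]\le2^{1/n}\mu[0,x]$ for some $x$. After rescaling, we obtain an element of $\Omega$ with $\mu[0,2^n]\le2^{1/n}\mu[0,2^{-n}]$. A limit point of these elements has no mass in $(0,\infty)$. Since $s_\mu(1)=1$, it equals $\delta_0$, a contradiction.

Applying the claim to every $\mu^{(t)}$ gives the lower bound in \eqref{class}, for some $\alpha_->0$. In particular $\mu(\{0\})=0$. The other bounds in \eqref{class} come from Lemma \ref{hull}. By A1, the densities of $\mu_R$ have the required monotonicity on $(0,R\lambda_0)$, and they are locally uniformly bounded by \eqref{basic}. Helly's theorem passes this monotonicity to the limit. Hence $\Omega\subset\mathcal M$.

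\emph{Step 3: the scale factor is a power.} Put
\[
L(\theta)=|\Sp|^{-1}\log\E e^{-\theta|\Sp|S_\infty},\qquad e_\mu(t)=t^ds_\mu(t)^{m/2}.
\]
By Lemma \ref{hull}(c),
\begin{equation}\label{same}
P_t(\mu,\theta)=t^{-d}L(\theta e_\mu(t)),\qquad\mu\in\Omega .
\end{equation}

Fix $\mu\in\Omega$, and let $\mu_j=\mu^{(1/j)}\in\Omega$. Along a subsequence, $\mu_j$ converges to some $\mu'\in\Omega$. Since $s_{\mu_j}(u)=s_\mu(u/j)/s_\mu(1/j)$ and $s_\mu(1)=1$, we have $e_{\mu_j}(jt)=e_{\mu_j}(j)e_\mu(t)$. So \eqref{same} gives
\[
P_j(\mu_j,\theta e_\mu(t))=t^dP_{jt}(\mu_j,\theta).
\]
Apply Theorem \ref{press} to both sides. With $p=p_{\mu'}$, we obtain
\[
p(\theta e_\mu(t))=t^dp(\theta),\qquad\theta,t>0 .
\]
Consequently $p(e_\mu(t)e_\mu(u))=(tu)^dp(1)=p(e_\mu(tu))$. As $p$ is strictly increasing, $e_\mu$ is multiplicative. It is also continuous. Hence $s_\mu(t)=t^{-\alpha}$ for some $\alpha$, and $\alpha\in[\alpha_-,\alpha_+]$ by Lemma \ref{hull}(a) and \eqref{class}.

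\emph{Step 4: inversion.} With $y=4t^2$, the definition of $s_\mu$ becomes
\[
s_\mu(t)^m=c\,y^{1-d}\int_0^yK_\mu(\sqrt u)^m\,u^{d/2-1}(y-u)^{d/2-1}du .
\]
The Riemann--Liouville integral of order $d/2$ is injective on $L^1_{\rm loc}[0,\infty)$. Therefore $K_\mu(r)^m$ is a constant multiple of $r^{-m\alpha}$. By continuity and $\int K_\mu w>0$, we get $K_\mu(r)=c_\alpha r^{-\alpha}$, where $c_\alpha>0$ is determined by $s_\mu(1)=1$.

Thus $S_\infty$ has the law of $\sqrt{m!}\,\mathcal H_{m,\alpha}$. By \eqref{tail}, the index $\alpha$ is the same for all $\mu\in\Omega$. This proves \eqref{goal}, and with it the theorem.
\end{proof}

\section{Final Comments}\label{final}

Within its assumptions, Theorem \ref{main} shows that the two classical regimes exhaust the possibilities on growing spheres. It applies without Assumption A1 to the sojourn measures of $\{|Z|>u\}$, $u>0$, which have rank two.

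Three questions are not settled here.
\begin{enumerate}
\item For odd $m\geq3$, the Laplace transform of the limit is infinite, so the method does not apply.
\item We do not know whether A1 can be dropped for $m\ge4$. It enters through Lemma \ref{eig}, where it excludes narrow peaks in the angular spectrum.
\item We have treated neither convex windows nor a growing time interval, both of which appear in \cite{RM}. In these settings, spectral singularities away from the origin can contribute to the limit, so further limit laws should be expected.
\end{enumerate}

\end{document}
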